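# An area law for the tail energy of heat trajectories with application to randomized sketching for initial measure control

Claude

*Autonomous unpublished manuscript*

**MSC:** 41A46, 35K05, 35P20, 49M15, 65F55

**Keywords:** Randomized sketching, Measure control, Singular value decay, Kolmogorov widths, Weyl's law

**Abstract.** The memory used by a sketching method for dynamic optimization is determined by the singular values of the state trajectory. Their decay is studied here for the Neumann heat equation with an initial measure, on a time window bounded away from zero. On every bounded planar Lipschitz domain, the best rank-$r$ error is at most $\exp(-\gamma r+o(r))$, where $\gamma$ is an explicit function of the window and the area. This rate is strictly better than the one given by analyticity in time. For almost every finite combination of point sources, it is attained on almost every rectangle and on almost every domain in a family of random deformations of a smooth one. On the unit square the decay is faster than geometric and involves the Landau–Ramanujan constant. For the same sources, exact rates are found on intervals, the cube and random three-dimensional domains. On convex polygons, the planar upper bound also holds for the implicit Euler finite element state matrix when $r(h^2+\Delta t)\to0$.

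## 1. Introduction

We determine the rank needed to store the state of the control problem

$$
\min_{\|z\|_{\mathcal M}\le\alpha}\ \tfrac12\|u-u_{\rm d}\|^2_{L^2(I\times\Omega)}\quad\text{subject to}\quad \partial_tu-\Delta u=0,\quad \partial_\nu u=0,\quad u(0)=z. \tag{1.1}
$$

Here $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded connected Lipschitz domain, $z$ is a real Borel measure on $\overline\Omega$, and $I=(t_0,T)$ with $0<t_0<T$. Problems of this type arise in source identification [2]. The adjoint equation uses the state on $I$ in reverse order, so the state must be stored or recomputed.

Alshehri, Antil, Herberg and Kouri [1] solve (1.1) by an inexact semismooth Newton method that replaces the state with a randomized sketch [3,4]. A sketch of target rank $r$ has expected error at most $\sqrt6\,\tau_{r+1}$, where the *tail energy* $\tau_{r+1}$ is the best rank-$r$ error. Their convergence theorem assumes that the rank can be raised as far as necessary [1, Assumption 4.11] and does not bound it. Their experiments on the unit square indicate exponential decay [1, Figs. 2 and 6]. We ask what the rate is, and which features of the domain determine it.

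Exponential upper bounds for related snapshot families are proved in [5,6]. The sharpest bound that we know for (1.1) comes from analyticity in time and Zolotarev's rational functions [7]. Its exponent is $\Gamma(t_0/T)$, where

$$
\Gamma(k):=\pi\,\frac{K(k)}{K(\sqrt{1-k^2})}
$$

and $K$ is the complete elliptic integral of the first kind with modulus $k$. This bound does not see the domain. Exact rates are known for the Cauchy kernel and for power series kernels [8,9], which correspond to a continuous or an equally spaced spectrum. Exponentials whose exponents obey a Weyl law without a uniform gap are studied in [10], for control costs rather than low-rank approximation.

We make two contributions. The first is a perturbation theory for widths of real exponentials that tolerates errors of size $o(r)$ in the exponents. The second is its application to (1.1). Set

$$
\gamma(\rho):=\Gamma\!\left(\frac{\tanh(t_0/2\rho)}{\tanh(T/2\rho)}\right)\quad(0<\rho<\infty),\qquad \gamma(\infty):=\Gamma(t_0/T). \tag{1.2}
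$$

On every planar domain as above, we prove the *area law*

$$
\sup_{\|z\|_{\mathcal M}\le\alpha}\tau_{r+1}(z)\le\exp\bigl(-\gamma_\Omega\, r+o(r)\bigr),\qquad \gamma_\Omega:=\gamma\Bigl(\frac{|\Omega|}{4\pi}\Bigr)>\gamma(\infty). \tag{1.3}
$$

For $|\Omega|=1$ and $I=(0.1,2)$, this raises the exponent from $1.13$ to $2.62$. Moreover, $\gamma_\Omega\ge\Gamma(\tanh(2\pi t_0/|\Omega|))$ for every $T$, whereas $\gamma(\infty)\to0$ as $T\to\infty$. We also prove the exact asymptotics in Table 1. In particular, the exponent in (1.3) cannot be improved in general.

**Table 1.** Smallest rank giving error $\varepsilon$ in $L^2(I\times\Omega)$, up to a factor $1+o(1)$, for almost every finite combination of point sources. Here $\mathcal L=\log(1/\varepsilon)$, and $K_{\rm LR}=0.7642\ldots$ is the Landau–Ramanujan constant. Random domains are defined in Section 4.1.

| Domain | Rank |
|---|---|
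| Interval of length $\ell$ | $(\ell/\pi)\sqrt{\mathcal L/t_0}$ |
| Unit square | $K_{\rm LR}\,\mathcal L/(\pi^2t_0\sqrt{\log\mathcal L})$ |
| Almost every rectangle or random planar domain | $\mathcal L/\gamma_\Omega$ |
| Unit cube | $\mathcal L/\gamma(5/(6\pi^2))$ |
| Almost every random domain in $\mathbb R^3$ | $\mathcal L/\gamma(\infty)$ |

Section 2 reduces the problem to widths of exponentials, and Section 3 computes these widths. Section 4 treats general domains and the discretization used in [1]. Section 5 treats intervals, rectangles and the cube. Two lemmas on almost sure spectral properties are proved in the appendices.

## 2. Problem formulation and widths of exponentials

Let $(\lambda_j,\varphi_j)_{j\ge1}$ be the Neumann eigenpairs of $-\Delta$, ordered with multiplicity and orthonormal in $L^2(\Omega)$. The heat semigroup maps $L^2(\Omega)$ boundedly into $C(\overline\Omega)$ at positive times [11]. By duality, the state satisfies

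$$
u(t)=\sum_je^{-\lambda_jt}\langle z,\varphi_j\rangle\varphi_j,\qquad \|u(t)\|_{L^2(\Omega)}\le C_t\|z\|_{\mathcal M}\quad(t>0). \tag{2.1}
$$

The tail energy $\tau_{r+1}(z)$ is the distance in $L^2(I\times\Omega)$ from $u$ to the functions $\sum_{i=1}^ra_i(t)b_i(x)$. Unlabeled norms and distances are those of $L^2(I)$. Unless stated otherwise, constants and $o(\cdot)$ terms may depend on $I$, $\Omega$ and $\alpha$.

### 2.1. Tail energy and widths

Write $e_\lambda(t)=e^{-\lambda t}$, so that $\|e_\lambda\|\le Ce^{-t_0\lambda}$ for $\lambda\ge0$. For a set or sequence $\Lambda\subset[0,\infty)$, define the Kolmogorov width

$$
\omega_r(\Lambda):=\inf_{\dim V\le r}\ \sup_{\lambda\in\Lambda}\operatorname{dist}(e_\lambda,V).
$$

For an eigenvalue $\lambda$, put $w_\lambda^2=\sum_{\lambda_j=\lambda}\langle z,\varphi_j\rangle^2$. We say that $z$ *excites* a set $\Lambda$ of eigenvalues if $\inf_{\lambda\in\Lambda}e^{\eta\lambda}w_\lambda>0$ for every $\eta>0$.

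**Lemma 2.1.** *Let $\Lambda$ be an infinite set of eigenvalues containing all those with $w_\lambda\neq0$, and let $\theta\in(0,1)$. Then*

$$
\tau_{r+1}(z)\le C_\theta\|z\|_{\mathcal M}\,\omega_r(\Lambda)^{1-\theta}.
$$

*This bound is achieved by projecting in time onto a space that depends only on $\Lambda$, $I$ and $r$. If $z$ excites $\Lambda$, then also $\omega_r(\Lambda)\le C_{\theta,z}\,\tau_{r+1}(z)^{1-\theta}$, and hence $\log\tau_{r+1}(z)\sim\log\omega_r(\Lambda)$.*

**Proof.** Orthogonality of the eigenspaces gives

$$
\tau_{r+1}(z)^2=\min_{\dim V\le r}\sum_{\lambda\in\Lambda}w_\lambda^2\operatorname{dist}(e_\lambda,V)^2. \tag{2.2}
$$

For a space $V$ that realizes the width within a factor two,

$$
\operatorname{dist}(e_\lambda,V)\le(2\omega_r)^{1-\theta}(Ce^{-t_0\lambda})^\theta .
$$

Since $\sum w_\lambda^2e^{-2\theta t_0\lambda}=\|u(\theta t_0)\|_{L^2(\Omega)}^2$, the first bound follows from (2.1). For the minimizer $V$ in (2.2),

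$$
\operatorname{dist}(e_\lambda,V)\le(\tau_{r+1}/w_\lambda)^{1-\theta}(Ce^{-t_0\lambda})^\theta\le C_{\theta,z}\,\tau_{r+1}^{1-\theta}.
$$

Letting $\theta\to0$ gives the last assertion. □

The same proof applies to (2.2) with any weights for which $\sum w_\lambda^2e^{-\eta\lambda}<\infty$ for all $\eta>0$. We also need the following known selection lemma; see [12, Th. 4.1].

**Lemma 2.2.** *Given $\mu_1,\dots,\mu_n\in\Lambda$, there is $J\subset\{1,\dots,n\}$ with $|J|\le r$ such that each $e_{\mu_j}$ lies within distance $(r+1)\omega_r(\Lambda)$ of $\operatorname{span}\{e_{\mu_i}:i\in J\}$.*

**Proof.** Let $\Pi$ project onto a space that realizes the width up to $\delta$. Among the $\Pi e_{\mu_j}$, choose a basis of their span with maximal volume. By Cramer's rule, $\Pi e_{\mu_j}=\sum_{i\in J}c_i\Pi e_{\mu_i}$ with $|c_i|\le1$. Thus $\|e_{\mu_j}-\sum_{i\in J} c_ie_{\mu_i}\|\le(r+1)(\omega_r+\delta)$. There are finitely many choices of $J$, so we may let $\delta\to0$. □

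### 2.2. Two reference rates

The function $\Gamma$ is strictly increasing. The ratio in (1.2) is strictly decreasing in $\rho$, because $x/\sinh x$ is decreasing. Hence $\gamma(\rho)$ decreases strictly to $\gamma(\infty)$.

We use two classical facts, for $0<a<b$.

- The eigenvalues $\kappa_1\ge\kappa_2\ge\dots$ of the kernel $1/(y+y')$ on $L^2(a,b)$ satisfy $\log\kappa_r\sim-2\Gamma(a/b)r$. This is Widom's theorem [8] for the convolution kernel $\operatorname{sech}$, after a logarithmic substitution and Landen's transformation; see also [9].
- There are $p_1,\dots,p_r\in[a,b]$ such that $B(t)=\prod_i(t-p_i)/(t+p_i)$ satisfies $|B|\le2e^{-\Gamma(a/b)r}$ on $[a,b]$; see [7, Sec. 3].

**Lemma 2.3.** *Let $\Lambda_\rho=(j/\rho)_{j\ge1}$ with $0<\rho<\infty$. Then*

$$
\omega_r(\Lambda_\rho)=e^{-\gamma(\rho)r+o(r)},\qquad \omega_r([0,\infty))\le Ce^{-\gamma(\infty)r}.
$$

**Proof.** With $y=\tanh(t/2\rho)$ and $y'=\tanh(t'/2\rho)$,

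$$
\sum_{j\ge1}e^{-j(t+t')/\rho}=\frac{(1-y)(1-y')}{2(y+y')}.
$$

The numerator and the Jacobian of the substitution are bounded above and below on $I$. Thus the eigenvalues of this kernel on $L^2(I)$ are $e^{-2\gamma(\rho)r+o(r)}$. Their sum beyond the $r$th is the minimum in (2.2) with unit weights. The argument of Lemma 2.1 gives the first claim.

For the second claim, take $B$ for the interval $I$. The functions $e^{-\lambda t}/(1+t)$, $\lambda\ge0$, are uniformly bounded in the Hardy space $H^2$ of the right half-plane. Write each as $g_1+Bg_2$, with $g_1$ in the $r$-dimensional space $H^2\ominus BH^2$. Then $|g_2|\le C$ on $I$, and so $|e_\lambda-(1+t)g_1|\le C|B|$ there. □

## 3. Abstract widths with inexact exponents

In the plane, Weyl's law says that the spectrum is close to $\Lambda_\rho$ with $\rho=|\Omega|/4\pi$. The errors are unbounded, however, while the widths are exponentially small. A direct perturbation of the functions $e_\lambda$ is therefore useless. We instead move the zeros of the annihilating Laplace transforms, a device that is classical in the study of complete exponential systems [13].

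For a real tuple $S=(\mu_1,\dots,\mu_r)$, possibly with repetitions, put

$$
P_S(\zeta)=\prod_i(\zeta-\mu_i),\qquad E_S=\ker P_S(-\partial_t).
$$

The space $E_S$ has dimension $r$ and contains each $e_{\mu_i}$. Its orthogonal complement in $L^2(I)$ is $P_S(\partial_t)H_0^r(I)$. Integration by parts therefore gives

$$
\operatorname{dist}(e_\lambda,E_S)=|P_S(\lambda)|\,M_S(\lambda),\qquad M_S(\lambda):=\sup_{0\ne v\in H^r_0(I)}\frac{|(v,e_\lambda)|}{\|P_S(\partial_t)v\|}. \tag{3.1}
$$

The factor $M_S$ is insensitive to the fine structure of $S$.

**Lemma 3.1.** *Let $\lambda,\tilde\lambda$ and the entries of the $r$-tuples $S,\tilde S$ be nonnegative. If $|\lambda-\tilde\lambda|\le\eta$ and $|\mu_i-\tilde\mu_i|\le\eta$ for all $i$, then*

$$
M_S(\lambda)\le\exp\bigl(3T\eta+2(T+1)\sqrt{\eta r}\bigr)\,M_{\tilde S}(\tilde\lambda).
$$

**Proof.** For real $c$ we have $P_{S+c}(\partial_t)(e^{ct}v)=e^{ct}P_S(\partial_t)v$. Hence

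$$
M_S(\lambda)\le e^{T|c|}M_{S+c}(\lambda+c). \tag{3.2}
$$

By Plancherel's theorem, $\|P_S(\partial_t)v\|^2=\frac1{2\pi}\int\prod_i(y^2+\mu_i^2)\,|\hat v(y)|^2dy$. For tuples $S,S'$ with positive entries, this yields

$$
M_S(\lambda)\le M_{S'}(\lambda)\prod_i\max\{1,\mu_i'/\mu_i\}. \tag{3.3}
$$

We may assume $\eta>0$. Set $\beta=\sqrt{\eta r}$, $b=\eta+\beta$ and $c=b+\tilde\lambda-\lambda$. Then

$$
|c|\le b+\eta,\qquad \mu_i+c\ge\beta,\qquad \tilde\mu_i+b\le\mu_i+c+2\eta .
$$

Apply (3.2) with shift $c$, then (3.3) from $S+c$ to $\tilde S+b$, and finally (3.2) with shift $-b$. The accumulated factor is at most $e^{T(2b+\eta)}(1+2\eta/\beta)^r$, which gives the claim. □

To control the other factor in (3.1), we need a weak separation condition.

**Assumption 3.2** (density $\rho$). There are $\theta\in(0,1)$ and $c,p>0$ such that the nonnegative sequence $(\lambda_j)$ satisfies

$$
\lambda_j=j/\rho+O(j^{1-\theta}),\qquad \lambda_{j+1}-\lambda_j\ge cj^{-p}.
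$$

**Proposition 3.3.** *Let $\tilde\Lambda=(\tilde\lambda_j)$ satisfy Assumption 3.2 with density $\rho$. Fix $L\in\mathbb N$ and put $n=Lr$. Let $\Lambda=(\lambda_j)$ be a nonnegative nondecreasing sequence with at least $n$ terms, which may depend on $r$. If $\eta:=\max_{j\le n}|\lambda_j-\tilde\lambda_j|=o(r)$, then*

$$
\omega_r(\Lambda)\le e^{o(r)}\bigl(\omega_r(\tilde\Lambda)+e^{-t_0Lr/\rho}\bigr).
$$

**Proof.** Apply Lemma 2.2 to $\tilde\lambda_1,\dots,\tilde\lambda_n$ to obtain $J$. Let $\tilde S=(\tilde\lambda_i)_{i\in J}$ and $S=(\lambda_i)_{i\in J}$. We estimate $\operatorname{dist}(e_{\lambda_j},E_S)$.

For $j\in J$ this distance is zero. For $j>n$ it is at most $Ce^{-t_0\lambda_n}=e^{-t_0Lr/\rho+o(r)}$. For the remaining $j$,

$$
\log\frac{|P_S(\lambda_j)|}{|P_{\tilde S}(\tilde\lambda_j)|}\le\sum_{i\le n,\ i\ne j}\log\Bigl(1+\frac{2\eta}{|\tilde\lambda_j-\tilde\lambda_i|}\Bigr).
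$$

The terms with $|i-j|\le Cn^{1-\theta}$ contribute $O(n^{1-\theta}\log n)$, by the gap condition. If $C$ is large, all other terms satisfy $|\tilde\lambda_j-\tilde\lambda_i|\ge|i-j|/(2\rho)$. Since $\log(1+x)\le\sqrt x$, they contribute at most

$$
2\sum_{l=1}^n\sqrt{4\rho\eta/l}\le8\sqrt{\rho\eta n}.
$$

Both contributions are $o(r)$, uniformly in $j$. By (3.1) and Lemma 3.1,

$$
\operatorname{dist}(e_{\lambda_j},E_S)\le e^{o(r)}\operatorname{dist}(e_{\tilde\lambda_j},E_{\tilde S})\le e^{o(r)}(r+1)\,\omega_r(\tilde\Lambda).\qquad\square
$$

We can now compute the widths.

**Theorem 3.4.** *Let $\Lambda=(\lambda_j)$ be nonnegative and nondecreasing.*

*(a) If $\lambda_j/j\to1/\rho$ with $0<\rho<\infty$, then $\omega_r(\Lambda)\le e^{-\gamma(\rho)r+o(r)}$.*

*(b) If $\Lambda$ satisfies Assumption 3.2 with density $\rho$, then $\omega_r(\Lambda)=e^{-\gamma(\rho)r+o(r)}$.*

*(c) If, for every $\rho>0$, some subsequence of $\Lambda$ satisfies Assumption 3.2 with density $\rho$, then $\omega_r(\Lambda)=e^{-\gamma(\infty)r+o(r)}$.*

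*(d) If $\lambda_{j+1}-\lambda_j\ge c>0$ and $\lambda_j/j\to\infty$, then*

$$
-\log\omega_r(\Lambda)=t_0\lambda_{r+1}+O\bigl(r\log(\lambda_{r+1}/r)\bigr)\sim t_0\lambda_{r+1}.
$$

**Proof.** Choose $L$ with $t_0L/\rho>\gamma(\rho)$. Part (a) follows from Lemma 2.3 and Proposition 3.3 with $\tilde\Lambda=\Lambda_\rho$. For the lower bound in (b), exchange the roles of the two sequences:

$$
e^{-\gamma(\rho)r+o(r)}=\omega_r(\Lambda_\rho)\le e^{o(r)}\bigl(\omega_r(\Lambda)+e^{-t_0Lr/\rho}\bigr).
$$

In (c), the upper bound is Lemma 2.3. The lower bound follows from (b) by letting $\rho\to\infty$, since widths are monotone under inclusion.

In (d), the span of $e_{\lambda_1},\dots,e_{\lambda_r}$ gives $\omega_r\le Ce^{-t_0\lambda_{r+1}}$. Conversely, Lemma 2.2 gives an index $j\le r+1$ with

$$
(r+1)\,\omega_r\ge\operatorname{dist}(e_{\lambda_j},E_S),\qquad S=(\lambda_i)_{i\le r+1,\ i\ne j}.
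$$

The gap condition implies

$$
|P_S(\lambda_j)|\ge c^r(j-1)!\,(r+1-j)!\ge(cr/2e)^r .
$$

Let $b=|I|/(r+1)$. Let $v\in H_0^r(I)$ be the $(r+1)$-fold convolution of $\chi=b^{-1}\mathbf 1_{(0,b)}$, translated by $t_0$. Then

$$
(v,e_\lambda)=e^{-t_0\lambda}\Bigl(\frac{1-e^{-b\lambda}}{b\lambda}\Bigr)^{r+1}\ge e^{-t_0\lambda}(1+b\lambda)^{-r-1}.
$$

The measure $(\partial_t-\mu)\chi$ has total variation $2/b+\mu$ for $\mu\ge0$. Young's inequality thus gives $\|P_S(\partial_t)v\|\le b^{-1/2}(2/b+\lambda_{r+1})^r$. Inserting these three estimates into (3.1) proves the lower bound for $\omega_r$. □

## 4. Application of Theorem 3.4 to initial measure control

### 4.1. General domains

For a bounded Lipschitz domain with $d\in\{2,3\}$, the Neumann counting function satisfies

$$
\#\{j:\lambda_j\le\lambda\}=c_d|\Omega|\lambda^{d/2}+O(\lambda^{d/2-1/4}),\qquad c_2=\frac1{4\pi},\quad c_3=\frac1{6\pi^2}; \tag{4.1}
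$$

see [14, Cor. 1.6]. Lemma 2.1 and Theorem 3.4(a) now give the area law.

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain. Then (1.3) holds. It is achieved by projecting the state onto an $r$-dimensional space of functions of time that is independent of $z$.*

Multiple eigenvalues, or controls that miss many modes, can make the decay faster. We next show that this does not happen for typical domains and sources.

Fix a bounded connected $C^\infty$ domain $\Omega_0\subset\mathbb R^d$, $d\in\{2,3\}$, and an open cube $Q\supset\overline\Omega_0$. Let $(X_n)$ be the real trigonometric basis of $Q$-periodic vector fields, with $\|X_n\|_\infty=1$. Let $\langle n\rangle$ be one plus the length of the frequency of $X_n$. For an integer $m\ge d+6$, set

$$
\Phi_\xi=\mathrm{id}+\varepsilon_0\sum_n\xi_n\langle n\rangle^{-m}X_n,\qquad\Omega_\xi=\Phi_\xi(\Omega_0). \tag{4.2}
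$$

The $\xi_n$ are independent and uniform on $[-1,1]$. The number $\varepsilon_0>0$ is so small that $|D\Phi_\xi-\mathrm{Id}|\le1/2$ whenever all $|\xi_n|\le2$. The domains $\Omega_\xi$ are uniformly of class $C^5$. By the choice of $m$ and $\varepsilon_0$, they can be made arbitrarily close to $\Omega_0$ in any $C^l$ norm.

**Lemma 4.2.** *Almost surely, the Neumann eigenvalues of $\Omega_\xi$ satisfy $\lambda_{j+1}-\lambda_j\ge cj^{-p}$ for all $j$, with some $c,p>0$.*

This is a quantitative form of generic simplicity of the Neumann spectrum [15]. For level spacing estimates under random potentials, see [16]. The proof is in Appendix A.

The phrase *almost every sparse control* refers to $z=\sum_{l=1}^Nc_l\delta_{x_l}$, with $N\ge1$ fixed and Lebesgue almost every $(c,x)\in\mathbb R^N\times\Omega^N$.

**Lemma 4.3.** *If $\Omega$ is a box or has $C^2$ boundary, then almost every sparse control excites the whole spectrum.*

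The proof is in Appendix B.

**Theorem 4.4.** *For almost every domain $\Omega=\Omega_\xi$ and almost every sparse control $z$,*

$$
\lim_{r\to\infty}\frac{-\log\tau_{r+1}(z)}{r}=\begin{cases}\gamma_\Omega,&d=2,\\ \gamma(\infty),&d=3.\end{cases}
$$

**Proof.** By Lemmas 2.1 and 4.3, it suffices to compute the width of the spectrum. For $d=2$, (4.1) and Lemma 4.2 give Assumption 3.2 with density $|\Omega|/4\pi$, so Theorem 3.4(b) applies.

For $d=3$, fix $\rho>0$. By (4.1), there is $A$ such that $[x,x+Ax^{3/4})$ contains at least $x^{5/4}$ eigenvalues for all large $x$. It contains only $O(x^{3/4})$ points of $\Lambda_\rho$. Partition a half-line into such intervals. In each, retain as many eigenvalues as there are points of $\Lambda_\rho$.

The retained sequence satisfies $\mu_j=j/\rho+O(j^{3/4})$. Its $j$th term has index $O(j^{3/2})$ in the full spectrum, so Lemma 4.2 gives polynomial lower bounds for its gaps. Theorem 3.4(c) applies. □

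Every admissible $z$ solves (1.1) with $u_{\rm d}=u(z)$. The lower bounds therefore occur for optimal states.

### 4.2. The discrete state matrix

Let $\Omega$ be a convex polygon. As in [1], we use continuous piecewise linear elements and the implicit Euler method, here on quasi-uniform meshes of size $h$. Let $t_0$ and $T$ be multiples of the step $\Delta t$. With mass matrix $\mathbf M$, stiffness matrix $\mathbf A$, and the vector $\mathbf z$ of integrals of the nodal basis against $z$, the scheme is

$$
(\mathbf M+\Delta t\,\mathbf A)\mathbf u_1=\mathbf z,\qquad(\mathbf M+\Delta t\,\mathbf A)\mathbf u_{i+1}=\mathbf M\mathbf u_i .
$$

Let $\mathbf U$ have the columns $(\Delta t\,\mathbf M)^{1/2}\mathbf u_i$ for $t_0<i\Delta t\le T$. Its Frobenius norm is the $L^2(I\times\Omega)$ norm of the piecewise constant discrete state.

**Theorem 4.5.** *If $r\to\infty$ and $r(h^2+\Delta t)\to0$, then*

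$$
\sup_{\|z\|_{\mathcal M}\le\alpha}\tau_{r+1}(\mathbf U)\le e^{-\gamma_\Omega r+o(r)}.
$$

**Proof.** Let $(\lambda_{j,h},\varphi_{j,h})$ be the discrete eigenpairs. Put $w_j=\langle z,\varphi_{j,h}\rangle$ and $\mu_j=\Delta t^{-1}\log(1+\Delta t\,\lambda_{j,h})$. The $i$th state is $\sum_jw_je^{-\mu_ji\Delta t}\varphi_{j,h}$.

We use two standard consequences of $H^2$ regularity. First,

$$
0\le\lambda_{j,h}-\lambda_j\le Ch^2(1+\lambda_j)^2
$$

when $h^2(1+\lambda_j)$ is small [17, Ch. 6]. Second, $(1-\Delta_h)^{-1}$ is uniformly bounded from $L^2$ to $L^\infty$. By duality, $\sum_jw_j^2(1+\lambda_{j,h})^{-2}\le C\alpha^2$.

For fixed $L$ and $j\le Lr$, the first estimate gives $|\mu_j-\lambda_j|\le C(h^2+\Delta t)r^2=o(r)$. Proposition 3.3, with $\tilde\Lambda=\Lambda_{|\Omega|/4\pi}$ and $L$ large, yields $\omega_r((\mu_j))\le e^{-\gamma_\Omega r+o(r)}$. For $\Delta t\le\theta t_0$, Bernoulli's inequality and the second estimate give

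$$
\sum_jw_j^2e^{-2\theta t_0\mu_j}\le\sum_jw_j^2(1+\theta t_0\lambda_{j,h})^{-2}\le C_\theta\alpha^2 .
$$

Define

$$
\check u(t)=\sum_j\frac{\mu_j\Delta t}{e^{\mu_j\Delta t}-1}\,w_je^{-\mu_jt}\varphi_{j,h},
$$

where the fractions lie in $(0,1]$ and equal one if $\mu_j=0$. The proof of Lemma 2.1 bounds the tail energy of $\check u$ by $C_\theta\,\omega_r((\mu_j))^{1-\theta}$.

The mean of $\check u$ over the $i$th time step is exactly the $i$th discrete state. Averaging over time steps increases neither the norm nor the rank. The same bound thus holds for $\mathbf U$, and we let $\theta\to0$. □

**Remark 4.6.**

(a) Suppose that $\varepsilon\to0$ and $(h^2+\Delta t)\log(1/\varepsilon)\to0$. For any given admissible control, Theorem 4.5 and [1, (2.6)] show that a sketch of $\mathbf U$ with target rank $(1+o(1))\log(1/\varepsilon)/\gamma_\Omega$ has expected error at most $\varepsilon$.

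(b) Tail energies are 1-Lipschitz in $L^2(I\times\Omega)$. For each fixed $r$, our lower bounds therefore pass to any convergent discretization in the limit $h,\Delta t\to0$.

(c) The states at times $t\le t_0$ do not enter the adjoint equation of (1.1). Storing them as well can only increase the tail energy, and our upper bounds do not cover them.

(d) We measure the state error. The adaptive test in [1] uses the residual, which is equivalent to it for a fixed discretization [1, Lemma 4.2], with constants that may depend on the mesh.

## 5. Example problems: Intervals, rectangles and the cube

Call $\kappa$ *Diophantine* if there are $c,C>0$ with $|q\kappa-p|\ge c|q|^{-C}$ for all integers $p$ and $q\ne0$. Almost every real number has this property.

**Theorem 5.1.** *For almost every sparse control $z$, the following hold as $r\to\infty$.*

*(a) If $\Omega=(0,\ell)$, then $-\log\tau_{r+1}(z)\sim\pi^2t_0r^2/\ell^2$.*

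*(b) If $\Omega=(0,a)\times(0,b)$ and $a^2/b^2$ is Diophantine, then $-\log\tau_{r+1}(z)\sim\gamma_\Omega\,r$.*

*(c) If $\Omega=(0,1)^2$, then*

$$
-\log\tau_{r+1}(z)\sim\frac{\pi^2t_0}{K_{\rm LR}}\,r\sqrt{\log r}.
$$

*(d) If $\Omega=(0,1)^3$, then $-\log\tau_{r+1}(z)\sim\gamma(5/(6\pi^2))\,r$.*

*For the source $z=\delta_{(1/2,1/2)}$ used in [1], the constant in (c) is multiplied by four.*

**Proof.** By Lemmas 2.1 and 4.3, it suffices to apply Theorem 3.4 to the sequence of *distinct* eigenvalues.

In (a), the $(r+1)$st eigenvalue is $\pi^2r^2/\ell^2$, and Theorem 3.4(d) applies.

In (b), the eigenvalues are $\pi^2a^{-2}(k^2+\kappa l^2)$ with $k,l\ge0$ and $\kappa=a^2/b^2$. The Diophantine condition makes them simple and bounds their gaps polynomially from below. Together with (4.1), this gives Assumption 3.2 with density $ab/4\pi$.

In (c), the distinct eigenvalues are $\pi^2$ times the sums of two squares. By Landau's theorem [18], the number of such integers up to $x$ is asymptotic to $K_{\rm LR}\,x/\sqrt{\log x}$. The $r$th one is therefore asymptotic to $r\sqrt{\log r}/K_{\rm LR}$, and Theorem 3.4(d) applies.

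In (d), Legendre's theorem shows that the distinct eigenvalues are $\pi^2n$, where $n\ge0$ is not of the form $4^k(8l+7)$. There are $5x/6+O(\log x)$ such integers up to $x$. Thus Assumption 3.2 holds with density $5/(6\pi^2)$.

Finally, $\cos(\pi k/2)\cos(\pi l/2)$ is nonzero exactly when $k$ and $l$ are both even. The central source therefore has $w_\lambda\ge1$ when $\lambda/4\pi^2$ is a sum of two squares, and $w_\lambda=0$ otherwise. Apply Lemma 2.1 and Theorem 3.4(d) to this set. □

Inverting the asymptotics in Theorems 4.4 and 5.1 gives Table 1.

**Remark 5.2.** The unit square used in [1] is thus an exceptional domain. Its decay is faster than every geometric rate, although only by a factor $\sqrt{\log r}$ in the exponent. Almost every arbitrarily small change of the aspect ratio restores the area law with equality. Part (c) concerns the continuous problem, since a discretization need not preserve the multiplicities on which it rests.

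## Appendix A. Proof of Lemma 4.2

Fix $j\ge2$. Write $\Omega=\Omega_\xi$ and $g=\lambda_{j+1}-\lambda_j$. Choose real orthonormal eigenfunctions measurably in $\xi$, and set $\psi=\varphi_j+\mathrm i\varphi_{j+1}$. Forms and dot products are extended bilinearly to complex functions.

Constants below are independent of $j$, $n$, $\xi$ and $\delta$. The min–max principle and Schauder estimates give

$$
c\le\lambda_j\le\lambda_{j+1}\le Cj,\qquad \|\psi\|_{C^2(\overline\Omega)}\le j^C .
$$

We shall prove

$$
\mathbb P(g<\delta)\le j^C\delta\qquad(0<\delta\le1). \tag{A.1}
$$

The lemma then follows from the Borel–Cantelli lemma and $\lambda_2>\lambda_1$.

**Step I: Variation of one parameter.** Fix $n$ and all parameters except $s=\xi_n\in[-1,1]$. The unitary map $v\mapsto(\det D\Phi_\xi)^{1/2}\,v\circ\Phi_\xi$ transports the Dirichlet form to a form $a_s$ on $H^1(\Omega_0)$. We identify functions with their images under this map. The form is analytic in $s$, and its $s$-derivatives satisfy

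$$
|a_s'(v,v)|+|a_s''(v,v)|\le C\|v\|_{H^1}^2\le C\bigl(a_s(v,v)+\|v\|_{L^2}^2\bigr).
$$

By analytic perturbation theory [19, Ch. VII], the eigenpairs can be parametrized analytically. Since $|\lambda'|\le C(1+\lambda)$, only finitely many branches meet $[0,Cj]$. Outside a finite set of values of $s$, the eigenvalues $\lambda_1,\dots,\lambda_{j+1}$ are therefore analytic, and $a_s'$ equals $\lambda_i'$ times the inner product on the eigenspace of $\lambda_i$.

Let $f_i=\lambda_1+\dots+\lambda_i$ for $i\le j+1$. By Ky Fan's principle, $f_i(s)$ is the minimum over $s_0$ of the functions

$$
s\mapsto\sum_{l\le i}a_s\bigl(\varphi_l(s_0),\varphi_l(s_0)\bigr).
$$

Their first two derivatives are bounded by $Cj^2$. Hence $f_i$ is $Cj^2$-Lipschitz and $f_i-Cj^2s^2$ is concave. In particular, both $\sup|f_i'|$ and the total variation of $f_i'$ are at most $Cj^2$. The same bounds hold for $g=f_{j+1}-2f_j+f_{j-1}$. Integration by parts gives

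$$
\int_{\{g<\delta\}}(g')^2\,ds=\int_{-1}^1(\min\{g,\delta\})'\,g'\,ds\le Cj^2\delta. \tag{A.2}
$$

Put $q=a_s'(\varphi_j,\varphi_{j+1})$. At a nonexceptional point with $g=0$, we have $q=0$. At a nonexceptional point $s_0$ with $g>0$, use Ky Fan's principle with the eigenfunctions at $s_0$, replacing $\varphi_j$ by

$$
\cos\vartheta\,\varphi_j+\sin\vartheta\,\varphi_{j+1},\qquad\vartheta=-(s-s_0)\,q(s_0)/g(s_0).
$$

The resulting function touches $f_j$ from above at $s_0$. Comparing second derivatives gives $f_j''\le Cj^2-2q^2/g$ there. Since $\int|f_j''|\,ds\le Cj^2$, we obtain $\int_{\{g<\delta\}}q^2\,ds\le Cj^2\delta$.

Finally, $a_s'(\psi,\psi)=-g'+2\mathrm iq$ almost everywhere. Together with (A.2), this proves

$$
\int_{\{g<\delta\}}|a_s'(\psi,\psi)|^2\,ds\le Cj^2\delta. \tag{A.3}
$$

**Step II: Hadamard's formula.** The velocity of the deformation is $V=V_n:=\varepsilon_0\langle n\rangle^{-m}X_n\circ\Phi_\xi^{-1}$. For eigenfunctions $\varphi,\chi$ with eigenvalues $\lambda,\mu$, differentiation of the transported form gives

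$$
a_s'(\varphi,\chi)=\int_\Omega\Bigl(\nabla\varphi\cdot\nabla\chi-\frac{\lambda+\mu}2\varphi\chi\Bigr)\operatorname{div}V-\int_\Omega\nabla\varphi\cdot(DV+DV^\top)\nabla\chi .
$$

For any $C^1$ field $V$, integration by parts turns the right-hand side into

$$
\int_{\partial\Omega}\Bigl(\nabla\varphi\cdot\nabla\chi-\frac{\lambda+\mu}2\varphi\chi\Bigr)V\cdot\nu+\frac{\lambda-\mu}2\int_\Omega(\chi\,V\cdot\nabla\varphi-\varphi\,V\cdot\nabla\chi). \tag{A.4}
$$

Define

$$
H=\nabla\psi\cdot\nabla\psi-\lambda_j\psi^2,\qquad L_n=\int_{\partial\Omega}H\,V_n\cdot\nu .
$$

By (A.4), $|L_n-a_s'(\psi,\psi)|\le j^Cg$. Integrating (A.3) over the other parameters yields

$$
\mathbb E\bigl[\mathbf 1_{\{g<\delta\}}|L_n|^2\bigr]\le j^C\delta\qquad\text{for all }n. \tag{A.5}
$$

**Step III: A lower bound for the $L_n$.** Taking $V(x)=x$ and $\varphi=\chi=\varphi_j$ in Step II gives Rellich's identity

$$
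\int_{\partial\Omega}\bigl(|\nabla\varphi_j|^2-\lambda_j\varphi_j^2\bigr)\,x\cdot\nu=-2\lambda_j .
$$

On $\partial\Omega$ the gradient is tangential, so the interpolation inequality

$$
\|\nabla\varphi_j\|_{L^\infty(\partial\Omega)}^2\le C\|\varphi_j\|_{L^\infty(\partial\Omega)}\|\varphi_j\|_{C^2(\overline\Omega)}
$$

applies. These two facts imply $\max_{\partial\Omega}|\psi|\ge j^{-C}$.

Let $x_*$ maximize $|\psi|$ on $\partial\Omega$. There $\operatorname{Re}(\bar\psi\nabla\psi)=0$, so $\nabla\psi=\mathrm i\psi\,\zeta$ with a real vector $\zeta$. Consequently,

$$
|H(x_*)|=(|\zeta|^2+\lambda_j)\,|\psi(x_*)|^2\ge j^{-C}.
$$

The function $H$ is $j^C$-Lipschitz. Let $Y$ be $\nu(x_*)$ times a nonnegative smooth bump of height one, centered at $\Phi_\xi^{-1}(x_*)$. Choose its radius to be a sufficiently small power of $1/j$. Then $Y$ is supported in $Q$, and

$$
\Bigl|\int_{\partial\Omega}H\,(Y\circ\Phi_\xi^{-1})\cdot\nu\Bigr|\ge j^{-C},\qquad\|Y\|_{C^{m+2d+2}}\le j^C .
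$$

The second bound gives an expansion $Y=\sum_ny_nX_n$ with $\sum_n|y_n|\langle n\rangle^{m+d+1}\le j^C$. The first then implies $\sup_n\langle n\rangle^{-d-1}|L_n|\ge j^{-C}$. Hence, for every $\xi$,

$$
\sum_n\langle n\rangle^{-d-1}|L_n|^2\ge j^{-C}.
$$

Multiply by $\mathbf 1_{\{g<\delta\}}$ and take expectations. Since $\sum_n\langle n\rangle^{-d-1}<\infty$, (A.5) gives (A.1). □

## Appendix B. Proof of Lemma 4.3

We first show that, for almost every $x\in\Omega$,

$$
\varphi_j(x)\ne0\ \text{ for all }j,\qquad|\varphi_j(x)|\ge\exp(-\lambda_j^{3/4})\ \text{ for all large }j. \tag{B.1}
$$

The first property follows from analyticity. On a box, take the product cosine basis. The Borel–Cantelli lemma gives $|\cos(\pi ky)|\ge c(y)(1+k)^{-2}$ for almost every $y$, which implies the second property.

Now let $\partial\Omega$ be $C^2$, and let $B$ be a real ball whose radius is a small fraction of its distance to $\partial\Omega$. The spectral inequality [20, Th. 1] gives

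$$
\sup_B|\varphi_j|\ge ce^{-C\sqrt{\lambda_j}}.
$$

The function $\varphi_j(x)e^{\sqrt{\lambda_j}\,y}$ is harmonic in $\Omega\times\mathbb R$. Thus $\varphi_j$ extends holomorphically to the concentric complex ball of twice the radius, where it is bounded by $Ce^{C\sqrt{\lambda_j}}$.

We use the Remez inequality for analytic functions [21]. If $f$ is holomorphic on that complex ball and bounded there by $e^D\sup_B|f|$, with $D\ge1$, then

$$
\bigl|\{x\in B:|f(x)|\le e^{-a}\sup\nolimits_B|f|\}\bigr|\le C|B|\,e^{-ca/D}\qquad(a>0).
$$

Here we may take $D=C(1+\sqrt{\lambda_j})$. The set of $x\in B$ with $|\varphi_j(x)|<\exp(-\lambda_j^{3/4})$ therefore has measure at most $C\exp(-c\lambda_j^{1/4})$. These measures are summable. Countably many such balls cover $\Omega$, which proves (B.1).

Fix $x_1$ satisfying (B.1), and fix all other parameters of $z$ except $c_1$. The values of $c_1$ for which

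$$
|\langle z,\varphi_j\rangle|\le j^{-2}|\varphi_j(x_1)|
$$

form an interval of length $2j^{-2}$. Almost every $c_1$ lies in only finitely many of these intervals and makes every $\langle z,\varphi_j\rangle$ nonzero. Since $j$ grows polynomially in $\lambda_j$, such a control excites the whole spectrum. Fubini's theorem completes the proof. □
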